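# Extended States of Sparse Random Block Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The eigenvectors of sparse random block matrices are studied. The structure of the matrix is an Erdős–Rényi graph with $N$ vertices and fixed average degree $Z$. The blocks are independent GOE or GUE matrices, whose dimension $d$ is large but need not grow with $N$.

For every $Z>1$, most eigenvectors of the giant component with non-zero eigenvalue are spread over a positive fraction of its vertices. Their mass distribution is given by a scalar quadratic equation on the graph, up to an average error in total variation that tends to zero as $N,d\to\infty$ at arbitrary relative speed. For $d\ge d_0(Z)$, the operator on the limiting Galton–Watson tree has absolutely continuous spectrum almost surely on survival. The threshold for extended states therefore tends to the percolation threshold $Z=1$ as $d\to\infty$.

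Analogous results hold on expanders of bounded degree and on Cayley graphs of non-amenable residually finite groups. The spectral density of the Erdős–Rényi ensemble at $d=\infty$ is also identified.

## 1. Introduction

Random matrices describe transport in disordered media only where their eigenvectors are extended. For mean-field ensembles this property is well understood. It is much harder to establish when each row has a bounded average number of non-zero entries and the disorder is not weak.

We consider the following ensemble. To every edge $uv$ of a graph attach an independent $d\times d$ matrix $X_{uv}=X_{vu}$. The blocks are all GOE, with
$$\mathbb E\,X_{ab}X_{ce}=\frac1d\,(\delta_{ae}\delta_{bc}+\delta_{ac}\delta_{be}),$$
or all GUE, in which case the second term is absent. The Adjacency block matrix acts by
$$(A\psi)_v=\sum_{u\sim v}X_{uv}\psi_u ,\qquad \psi_v\in\mathbb C^d. \tag{1.1}$$
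The main example is the Erdős–Rényi graph on $N$ vertices, with edge probability $Z/N$.

Large random blocks go back to Wegner's orbital model [2, 3]. On a fixed finite graph, as $d\to\infty$, the resolvent is governed by the equation
$$-\frac1{m_v(z)}=z+\sum_{u\sim v}m_u(z). \tag{1.2}$$
For $z$ in the upper half-plane $\mathbb C_+$, this equation has a unique solution with all $m_v\in\mathbb C_+$, and $m_v$ is the Stieltjes transform of a probability measure $\nu_v$ [4, 5].

Delocalization is known for band matrices whose blocks grow with the volume [6, 7]. Extended states are also known for weak random perturbations of a deterministic operator, on the Bethe strip [8] and, in recent preprints, on lattices [9, 10]. The quantum ergodicity theorems for graphs in [11, 12] start from bounds on the limiting resolvent which imply absolute continuity.

Sparse random graphs are irregular and do not fit these settings. For the scalar Adjacency matrix, delocalization estimates are available when $Z$ diverges [13, 14]. Arras and Bordenave [15] proved that the Poisson Galton–Watson tree has absolutely continuous spectrum when $Z$ is a large constant. For every $Z>1$ its *averaged* spectral measure has an absolutely continuous part [16], but this does not imply extended states. Indeed, slightly supercritical percolation clusters of regular trees have no absolutely continuous spectrum [17].

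Cicuta and Pernici [1] studied the ensemble (1.1) at fixed $Z$. They evaluated its spectral moments up to order 22, in the limit $N\to\infty$ followed by $d\to\infty$, and left the density undetermined. Here we determine the mass distribution of the eigenvectors in the same regime.

Let $(E_\alpha,\psi_\alpha)$ be any measurably chosen orthonormal eigenbasis, real in the GOE case. Put
$$q_\alpha(v)=\|(\psi_\alpha)_v\|^2,\qquad \rho_v(E)=\frac1\pi\operatorname{Im}m_v(E+i0),\qquad \omega_E(v)=\frac{\rho_v(E)}{\sum_u\rho_u(E)}. \tag{1.3}$$
We set $\omega_E=0$ where the quotient is undefined, and regard $q_\alpha$ and $\omega_E$ as measures on the vertices.

**Theorem 1.** *Let $Z>1$ and $\varepsilon>0$. There are $d_0$, $N_0$ and $c>0$ such that, for all $d\ge d_0$ and $N\ge N_0$, the matrix (1.1) on the largest component $\mathcal C$ of the Erdős–Rényi graph satisfies*
$$\mathbb E\,\frac1{|\mathcal C|d}\sum_{E_\alpha\ne0}\ \sum_{v\in\mathcal C}\big|q_\alpha(v)-\omega_{E_\alpha}(v)\big|\le\varepsilon, \tag{1.4}$$
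$$\mathbb E\,\frac1{|\mathcal C|d}\sum_{E_\alpha\ne0}\ \max_{|U|\le c|\mathcal C|}q_\alpha(U)\le\varepsilon . \tag{1.5}$$

The non-zero eigenvalues are a positive fraction of the total, uniformly in $d$. The zero modes must be excluded, because two leaves attached to the same vertex already support $d$ of them.

Write $\operatorname{tr}=\frac1d\operatorname{Tr}$ for matrices of any size, and $P_S$ for the projection on the blocks of a set $S$ of vertices. The spectral measure at $v$ is the probability measure $\mu_v(J)=\operatorname{tr}P_v\mathbf 1_J(A)$.

**Theorem 2.** *Let $Z>1$, and let $A$ be the operator (1.1) on the Poisson$(Z)$ Galton–Watson tree $\mathbb T$ with root $o$, conditioned to be infinite. The singular part of $\mu_o$ satisfies*
$$\lim_{d\to\infty}\mathbb E\,\mu_o^{\rm sing}(\mathbb R\setminus\{0\})=0 .$$
*For all $d\ge d_0(Z)$, the operator $A$ has non-empty absolutely continuous spectrum almost surely.*

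For $Z\le1$ the tree is almost surely finite, so the range $Z>1$ is optimal.

The difficulty is that the level spacing is of order $1/(Nd)$, whereas the errors in (1.2) are only small in $d$. We work at real energy, and use only the randomness of the blocks at one vertex.

Section 2 proves a uniqueness property of (1.2) on the real axis. Section 3 uses it to show that, at most real energies, the rest of the graph acts on a vertex as (1.2) predicts. Section 4 gives a counting estimate which turns statements about most energies into statements about most eigenvalues. It also identifies the limiting density (Theorem 3).

Section 5 compares the masses of an eigenvector on adjacent vertices. Up to that point no assumption on cycles or expansion is made. Section 6 treats specific graphs and proves Theorems 1 and 2, together with their analogues for expanders and groups.

## 2. The resolvent equation on a sparse graph

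### 2.1 Basic definitions and bounds

All graphs are simple. We write $k_v$ for the degree of $v$, $\partial v$ for the set of its neighbours, and $B_r(v)$ for the ball of radius $r$. Let $\mathcal G_K$ be the class of finite graphs with $\sum_vk_v^2\le KN$, where $V$ is the vertex set and $N=|V|$. In this class
$$\sum_{v\in U}k_v\le\sqrt{KN|U|}\qquad(U\subset V). \tag{2.1}$$
The letter $o$ denotes a uniformly chosen vertex. By (2.1), $\mathbb P(|B_r(o)|>L)\to0$ as $L\to\infty$ for each $r$, uniformly on $\mathcal G_K$. We put
$$\Omega_L=\{|B_4(o)|\le L\},\qquad I=I_\kappa=\{E:\kappa\le|E|\le1/\kappa\},\qquad 0<\kappa<1 .$$
The averages over $v$ of $\mu_v,\nu_v,\rho_v$ are denoted by $\mu,\nu,\rho$. Constants may depend on fixed parameters such as $K,\kappa,L$, but not otherwise on the graph, and never on $d$.

Suppose that numbers $m_x\in\mathbb C_+$ satisfy $-1/m_x=z_x+\sum_{y\sim x}m_y$ for $x\in B_1(v)$, with $\operatorname{Im}z_x\ge0$. Taking imaginary parts, the numbers $p_{xy}=|m_x|^2\operatorname{Im}m_y/\operatorname{Im}m_x$ obey
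$$\sum_{y\sim x}p_{xy}\le1,\qquad p_{xy}p_{yx}=|m_xm_y|^2 . \tag{2.2}$$
The inequality is strict if $\operatorname{Im}z_x>0$. This is a local form of the Perron–Frobenius bound of [5]. It gives
$$|m_um_v|\le1\quad(u\sim v),\qquad |z_vm_v|\le1+\sum_{u\sim v}\sqrt{p_{vu}}\le1+\sqrt{k_v}. \tag{2.3}$$
In particular $\nu_v$ is absolutely continuous away from zero, with density $\rho_v$.

The boundary values $m_v(E)=m_v(E+i0)$ exist for almost every $E$. They satisfy (1.2) and (2.3). They also satisfy (2.2), with $p$ a measurably chosen limit point of $p(E+i\eta)$.

### 2.2 Uniqueness at real energy

**Lemma 1.** *Consider a sequence of graphs in $\mathcal G_K$. Let $z$ be either a fixed point of $\mathbb C_+$ or a uniform random point $E\in I$. Let $\tilde m_v\in\overline{\mathbb C}_+$ be random, with $(z,\tilde m)$ independent of $o$. Suppose that, in probability,*
$$1+\tilde m_o\Big(z+\sum_{u\sim o}\tilde m_u\Big)\to0,\qquad \big(|z\tilde m_o|-1-\sqrt{k_o}\big)_+\to0 . \tag{2.4}$$

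*(a) If $z\in\mathbb C_+$, then $\tilde m_o-m_o(z)\to0$ in probability.*

*(b) Let $z=E$. Suppose also that, for each $L$, the variables $\mathbf 1_{\Omega_L}(\tilde m_o-m_o)$ are uniformly integrable and their means tend to zero. Then, in probability and for every $\delta>0$,*
$$\operatorname{Im}\tilde m_o-\operatorname{Im}m_o\to0,\qquad \mathbf 1_{\{\operatorname{Im}m_o\ge\delta\}}\max_{x\in B_1(o)}|\tilde m_x-m_x|\to0 .$$

*Proof.* The rooted graphs marked with $(z,m,p,\tilde m)$ are tight in the local topology. Take a subsequential limit. It has $\mathbb Ek_o^2\le K$ and is unimodular [18]. In particular,
$$\mathbb E\sum_{u\sim o}F(o,u)=\mathbb E\sum_{u\sim o}F(u,o)$$
for every non-negative function $F$ of the marked graph and two vertices. A property that holds almost surely at the root holds almost surely everywhere. Hence, in the limit, both $m$ and $\tilde m$ solve (1.2) and are bounded by $(1+\sqrt{k_v})/|z|$.

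We claim that $\tilde m=m$ on the event $\{\operatorname{Im}\tilde m_o>0\}$. By (1.2), positivity of $\operatorname{Im}\tilde m$ passes from a vertex to its neighbours. The event is therefore independent of the choice of root, and conditioning on it preserves unimodularity. On it, $\tilde m$ defines strictly positive numbers $\tilde p_{xy}$ satisfying (2.2).

Put $\xi=\tilde m-m$ and $b_v=|\xi_v|^2/|m_v\tilde m_v|$. Subtracting the two equations gives
$$\frac{\xi_v}{m_v\tilde m_v}=\sum_{u\sim v}\xi_u. \tag{2.5}$$
The inequality of arithmetic and geometric means gives
$$|\xi_u\xi_v|=\sqrt{b_ub_v}\,(p_{vu}\tilde p_{vu}p_{uv}\tilde p_{uv})^{1/4}\le\tfrac14\big(b_vp_{vu}+b_v\tilde p_{vu}+b_up_{uv}+b_u\tilde p_{uv}\big).$$
Consequently
$$\mathbb Eb_o\le\mathbb E\sum_{u\sim o}|\xi_o\xi_u|\le\tfrac12\,\mathbb E\,b_o\sum_{u\sim o}(p_{ou}+\tilde p_{ou})\le\mathbb Eb_o .$$
The second expression is at most $C\,\mathbb E\sum_{u\sim o}\sqrt{k_ok_u}\le C\,\mathbb Ek_o^2<\infty$. All the inequalities are therefore equalities.

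If $z\in\mathbb C_+$, the strictness in (2.2) forces $b=0$.

If $z=E$, the four terms in the arithmetic mean are equal on every edge. Since $\tilde p>0$, either $b$ vanishes identically or it is everywhere positive. Suppose the latter. Then $p=\tilde p$, so $|m_um_v|=|\tilde m_u\tilde m_v|$ on every edge. Equality in the triangle inequality for (2.5) shows that $\xi_v/(m_v\tilde m_v\xi_u)>0$. Multiplying by the same relation with $u$ and $v$ exchanged gives $m_um_v\tilde m_u\tilde m_v>0$. Thus $\tilde m_u\tilde m_v=\overline{m_um_v}$, and
$$E\tilde m_v=-1-\sum_{u\sim v}\tilde m_u\tilde m_v=E\,\overline{m_v}.$$
This contradicts $\operatorname{Im}\tilde m_v>0$ and $\operatorname{Im}m_v\ge0$. The claim is proved.

For $z\in\mathbb C_+$, the event of the claim has probability one, which gives (a). In case (b), the claim implies $\operatorname{Im}\tilde m_o\le\operatorname{Im}m_o$. The two sides have equal integrals over every $\Omega_L$, so they are equal almost surely. Therefore $\tilde m=m$ on $\{\operatorname{Im}m_o>0\}$. As this holds for every subsequential limit, (b) follows. ∎

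A first application is $\tilde m_v=m_v(E+i\eta)$ with $\eta\to0$. The condition on the means follows from Cauchy's theorem and (2.3). With $\rho^\eta(E)=\frac1{\pi N}\sum_v\operatorname{Im}m_v(E+i\eta)$, and using (2.3) for uniform integrability, we obtain
$$\lim_{\eta\downarrow0}\ \sup_{\mathcal G_K}\int_I|\rho^\eta-\rho|\,dE=0. \tag{2.6}$$

## 3. The large-$d$ limit

### 3.1 One vertex and its neighbours

Let $X:\mathbb C^d\to\mathbb C^{kd}$ be the column formed by $k$ independent blocks. For a number $\zeta$ and a deterministic $kd\times kd$ matrix $D$, put
$$H(\zeta,D)=\begin{pmatrix}-\zeta&X^*\\X&D\end{pmatrix}=H_0+\hat X,\qquad H_0=\operatorname{diag}(-\zeta,D).$$
The block indices are $0,1,\dots,k$, and $Q=1-P_0$. Wick's rule gives, for a deterministic matrix $Y$,
$$\mathcal S[Y]:=\mathbb E\hat XY\hat X=\operatorname{tr}(QY)P_0+\operatorname{tr}(P_0Y)Q+O_k\Big(\frac{\|Y\|}d+\sum_{j\ge1}\big(|\operatorname{tr}Y_{0j}|+|\operatorname{tr}Y_{j0}|\big)\Big). \tag{3.1}$$
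Throughout this section $t=d^{-1/10}$.

**Lemma 2.** *Let $k,|\zeta|\le L$, $\operatorname{Im}\zeta\ge t$ and $\operatorname{Im}D\le-t$. With probability $1-O(t^6)$, the numbers $g_j=\operatorname{tr}P_jH(\zeta,D)^{-1}$ satisfy*
$$-\frac1{g_0}=\zeta+\sum_{j=1}^kg_j+O(t^3),\qquad g_j=\operatorname{tr}P_j(D-g_0)^{-1}+O(t^3)\quad(j\ge1).$$
*The constants depend only on $L$.*

*Proof.* The resolvent $R=H^{-1}$ has norm at most $1/t$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}R_{ij})\le Ct^{-4}d^{-2}$. The symmetry $X\to-X$ gives $\mathbb E\operatorname{tr}R_{0j}=\mathbb E\operatorname{tr}R_{j0}=0$ for $j\geq1$.

Integration by parts yields $\mathbb E(H_0-\mathcal S[R])R=1$. Writing $\bar g_j=\mathbb Eg_j$ and using (3.1),
$$\operatorname{diag}\Big(-\zeta-\sum_{j\ge1}\bar g_j,\ D-\bar g_0\Big)\,\mathbb ER=1+O(t^{-3}/d)=1+O(t^7).$$
Hence $1+\bar g_0(\zeta+\sum_{j\geq1}\bar g_j)=O(t^7)$ and $\bar g_j=\operatorname{tr}P_j(D-\bar g_0)^{-1}+O(t^6)$.

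By Chebyshev's inequality, $|g_j-\bar g_j|\le t^5$ for all $j$ with probability $1-O(t^6)$. The map $w\mapsto(D-w)^{-1}$ is $t^{-2}$-Lipschitz on $\mathbb C_+$, which gives the second assertion. We also get $1+g_0(\zeta+\sum_{j\geq1} g_j)=O(t^4)$. This forces $|g_0|\ge ct$, and division by $g_0$ gives the first assertion. ∎

Let $\mathcal H_L$ be the compact space of holomorphic maps $h:\mathbb C_+\to\overline{\mathbb C}_+$ with $|h(w)|\le L/\operatorname{Im}w$. The next lemma is a case of Heins' continuity theorem for Denjoy–Wolff points [19]. We include the short proof.

**Lemma 3.** *Let $h_n,h_n'\to h$ in $\mathcal H_L$, and let $\zeta_n,\zeta_n'\in\mathbb C_+$ tend to a real $E\ne0$. If $g_n,g_n'\in\mathbb C_+$ are bounded and*
$$-1/g_n=\zeta_n+h_n(g_n),\qquad -1/g'_n=\zeta'_n+h'_n(g'_n),$$
*then $g_n-g_n'\to0$.*

*Proof.* Apply the Schwarz–Pick inequality to $\zeta_n+h_n$ and to $\zeta'_n+h'_n$. Every limit point $g$ of either sequence satisfies
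$$|1+g(E+h(w))|^2\operatorname{Im}w\le|w-g|^2\operatorname{Im}h(w),\qquad w\in\mathbb C_+.$$
If $h\equiv0$, then $g=-1/E$. Otherwise $f=-1/(E+h)$ maps $\mathbb C_+$ to itself, and
$$\frac{|f(w)-g|^2}{\operatorname{Im}f(w)}\le\frac{|w-g|^2}{\operatorname{Im}w}.$$
Thus $f$ maps each closed hyperbolic disc centred at $g$ into itself, or each horodisc if $g$ is real.

Suppose there were two such points $g\neq g'$. For $w$ on the geodesic between them, the two discs through $w$ meet only at $w$, so $f(w)=w$. Then $f$ is the identity, which contradicts $f(iy)\to-1/E$ as $y\to\infty$. ∎

### 3.2 The environment of a vertex

Let $A^{(x)}$ be the matrix of the graph with the vertex $x$ deleted. For $y\sim x$ and $w\in\mathbb C_+$, define
$$h_{xy}(E,w)=\operatorname{tr}P_y\big(A^{(x)}-E-wP_{\partial x}\big)^{-1}=\operatorname{tr}P_y\big(D_x(E)-w\big)^{-1}.$$
Here $D_x(E)$ is the Schur complement of $A^{(x)}-E$ onto $\partial x$. It is Hermitian, defined for all but finitely many $E$, and independent of the blocks at $x$. When it is defined,
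$$A\psi=E\psi\quad\Longrightarrow\quad H(E,D_x(E))\,\psi|_{B_1(x)}=0. \tag{3.2}$$

**Proposition 4.** *As $d\to\infty$, the following limits hold in probability, uniformly on $\mathcal G_K$.*

*(a) For each $z\in\mathbb C_+$, $\ \operatorname{tr}P_o(A-z)^{-1}-m_o(z)\to0$.*

*(b) For $E$ uniform in $I$ and each $\delta>0$,*
$$\mathbf 1_{\{\operatorname{Im}m_o(E)\ge\delta\}}\sum_{u\sim o}\big|h_{ou}(E,m_o(E))-m_u(E)\big|\to0 .$$

*Proof.* Take any sequence of graphs in $\mathcal G_K$, with $d\to\infty$. Introduce a weak absorption on a ball around $v$:
$$g^v_x(z)=\operatorname{tr}P_x\big(A-z-itP_{B_3(v)}\big)^{-1}\quad(x\in B_3(v)),\qquad \tilde m_v=g^v_v .$$
These are rational functions of $z$, bounded by $1/t$ on $\overline{\mathbb C}_+$. We verify the assumptions of Lemma 1 for $\tilde m$. It is enough to consider vertices with $|B_4(v)|\le L$.

*Step 1: the equation inside one ball.* Let $x\in B_2(v)$ and $S=B_3(v)\setminus\{x\}$. Put
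$$h^v_{xy}(z,w)=\operatorname{tr}P_y\big(A^{(x)}-z-itP_S-wP_{\partial x}\big)^{-1}.$$
By the Schur complement formula, the compression to $B_1(x)$ of the resolvent defining $g^v$ is $H(z+it,D)^{-1}$. The matrix $D$ is independent of the blocks at $x$, and $\operatorname{Im}D\le-t$.

Apply Lemma 2 conditionally on the other blocks. With probability $1-O(t^6)$, for all $x\in B_2(v)$ and $y\sim x$,
$$-\frac1{g^v_x}=z+it+\sum_{y\sim x}g^v_y+O(t^3),\qquad g_y^v=h^v_{xy}(z,g^v_x)+O(t^3). \tag{3.3}$$
The constants are uniform for bounded $z\in\overline{\mathbb C}_+$, apart from a null set of real values. Since $z+it+O(t^3)\in\mathbb C_+$, the bound (2.3) gives
$$|z+O(t)|\,|g^v_x|\le1+\sqrt{k_x},\qquad x\in B_1(v). \tag{3.4}$$

*Step 2: comparison of two balls.* We show that $g^o_x-\tilde m_x\to0$ for $x\in B_1(o)$. For fixed $z\in\mathbb C_+$, both terms are within $t/(\operatorname{Im}z)^2$ of $\operatorname{tr}P_x(A-z)^{-1}$.

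For $z=E$, let $R_t$ and $R_0$ be the resolvents defining $h^v_{xy}$ and $h_{xy}$. Then $R_t-R_0=itR_tP_SR_0$. Each of them satisfies the Ward inequalities
$$R^*P_yR\le\frac{\operatorname{Im}R}{\operatorname{Im}w},\qquad RP_yR^*\le\frac{\operatorname{Im}R}{\operatorname{Im}w}.$$
Moreover $\int\operatorname{Im}\operatorname{tr}P_SR\,dE\le\pi|S|$, because $\operatorname{tr}P_SR$ is the Stieltjes transform of a measure of mass $|S|$. By Cauchy–Schwarz,
$$\int_{\mathbb R}\big|h^v_{xy}(E,w)-h_{xy}(E,w)\big|\,dE\le\frac{\pi t|S|}{\operatorname{Im}w}. \tag{3.5}$$
Use (3.5) on a countable dense set of $w$. By compactness of $\mathcal H_L$, the difference tends to zero locally uniformly in $w$, in probability.

By (3.3), $g^v_x$ and $g^x_x$ solve equations of the form in Lemma 3. The corresponding functions are $\sum_yh^v_{xy}$ and $\sum_yh^x_{xy}$, and both approach $\sum_yh_{xy}$. The two solutions are bounded by (3.4). Lemma 3 and compactness give $g^o_x-g^x_x\to0$ in probability.

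Together with (3.3) and (3.4), this proves (2.4) for both choices of $z$. Lemma 1(a) now gives (a).

*Step 3: the mean on the real axis.* The function
$$\phi(z)=\mathbb E\,\mathbf 1_{\Omega_L}\big(\tilde m_o(z)-m_o(z)\big)$$
is holomorphic in $\mathbb C_+$ and tends to zero there. For $z\in I+i[0,1]$, on $\Omega_L$, the variable $\tilde m_o$ is bounded by a constant except with probability $O(t^6)$, and always by $1/t$. This gives uniform integrability and a uniform bound on $\phi$.

Cauchy's theorem expresses $\int_I\phi\,dE$ through the other sides of the two rectangles $I+i[0,1]$. It tends to zero by dominated convergence. So Lemma 1(b) applies.

On $\{\operatorname{Im}m_o\ge\delta\}$ we now have $g^o_x-m_x\to0$ for $x\in B_1(o)$. Insert this into the second relation of (3.3), with $x=v=o$, and use (3.5). This gives (b). ∎

## 4. The spectral density

### 4.1 Rotation of one row of a block

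We need a Wegner estimate that is uniform in $d$. For Gaussian *diagonal* blocks such an estimate is proved in [20]. Our diagonal blocks vanish, and we use a count of level crossings of Kac–Rice type.

Fix a vertex $v$ with $k_v\geq1$, and condition on all blocks not at $v$. Let $X$ be the column of blocks at $v$. Let $X'$ be an independent block. Let $e$ be an independent uniform unit vector, real for GOE and complex for GUE. The map
$$\Pi Y=Y-(1-ee^*)Y(1-ee^*)$$
is an orthogonal projection for the Hilbert–Schmidt product, and its values have rank at most two. For $u\sim v$, let $X^u(\theta)$ be the column obtained by replacing $X_{uv}$ with
$$(1-\Pi)X_{uv}+\cos\theta\,\Pi X_{uv}+\sin\theta\,\Pi X' .$$

**Lemma 5.** *There is an absolute constant $C$ such that, for every Borel set $\mathcal B$ of pairs $(E,X)$ and every $0<s\le1$,*
$$\mathbb E\int\frac{|E|}{\|X\|}\mathbf 1_{\mathcal B}(E,X)\,\mu_v(dE)\le\frac Cs\sum_{u\sim v}\int\mathbb P\big\{(E,X^u(\theta))\in\mathcal B\text{ for some }\theta\in[0,s]\big\}\,dE .$$

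*Proof.* Fix $u$, and let $A(\theta)$ be the resulting matrix. Its eigenvalues $\lambda_\alpha(\theta)$ can be labelled analytically. The derivatives of the branches through an eigenvalue are the eigenvalues of the compression of $\dot A$ to the eigenspace. Hence
$$\Phi(\theta)=\sum_\alpha|\dot\lambda_\alpha(\theta)|\,\mathbf 1_{\mathcal B}\big(\lambda_\alpha(\theta),X^u(\theta)\big)$$
is a function of $(A(\theta),\dot A(\theta))$. By Gaussian rotation invariance, its law does not depend on $\theta$.

For an eigenvector $\psi=\psi_\alpha$ of $A(0)$, put $Y_{\alpha u}=\psi_u\psi_v^*+\psi_v\psi_u^*$. Then $\langle\psi,\dot A(0)\psi\rangle=\operatorname{Tr}(X'\,\Pi Y_{\alpha u})$. Given $A$ and $e$, this is a centred Gaussian of variance at least $\|Y_{\alpha u}e\|^2/d$. Also $\mathbb E_e\|Ye\|\ge c\|Y\|/\sqrt d$ for every matrix $Y$ over the relevant field. Since the trace norm dominates the sum of the absolute values of the diagonal entries,
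$$\mathbb E\,\Phi(0)\ge\frac cd\,\mathbb E\sum_\alpha\|Y_{\alpha u}\|\,\mathbf 1_{\mathcal B}(E_\alpha,X). \tag{4.1}$$

On the other hand, $A(\theta)=A_0+\cos\theta\,A_1+\sin\theta\,A_2$, and every linear combination of $A_1,A_2$ has rank at most four. For $E\notin\operatorname{spec}A(0)$, the function $\det(A(\theta)-E)$ is therefore a non-zero trigonometric polynomial of degree at most four. It has at most eight zeros in $[0,s]$, counted with multiplicity. The area formula gives
$$\int_0^s\Phi\,d\theta\le8\int\mathbf 1\big\{(E,X^u(\theta))\in\mathcal B\text{ for some }\theta\in[0,s]\big\}\,dE. \tag{4.2}$$

Finally, the eigenvalue equation at $v$ gives
$$|E_\alpha|\,q_\alpha(v)=\tfrac12\Big|\sum_{u\sim v}\operatorname{Tr}(X_{uv}Y_{\alpha u})\Big|\le\|X\|\sum_{u\sim v}\|Y_{\alpha u}\| .$$
Combine this with (4.1) and the expectation of (4.2). ∎

Let $J_v\subset\{|E|\ge\kappa\}$ be a Borel set which does not depend on the blocks at $v$. Apply the lemma to $\mathcal B=\{E\in J_v\}$ with $s=1$. Since $\mu_v(J_v)\le1$ and $\mathbb E\|X\|\le Ck_v$, Cauchy–Schwarz gives
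$$\mathbb E\mu_v(J_v)\le Ck_v\big(\mathbb E|J_v|/\kappa\big)^{1/2}.$$
This is also true, trivially, if $k_v=0$. Thus, on $\mathcal G_K$ and for every $d$,
$$\frac1N\sum_v\mathbb E\,\mu_v(J_v)\le C\Big(\frac K{\kappa N}\sum_v\mathbb E|J_v|\Big)^{1/2}. \tag{4.3}$$

### 4.2 Zero modes and energies of low density

Let $\Delta=\max_U(|U|-|\partial U|)$, where $\partial U=\bigcup_{v\in U}\partial v$. The matrix $A$ sends vectors supported on $U$ to vectors supported on $\partial U$. Hence
$$\mu(\{0\})\ge\Delta/N. \tag{4.4}$$
For a fixed graph, the behaviour of $\nu$ at zero is analysed in [21]. We need a converse of (4.4) that is uniform on $\mathcal G_K$:
$$\int\frac{\eta^2}{E^2+\eta^2}\,\nu(dE)\le\frac\Delta N+2\sqrt\eta+\frac{\sqrt K}{\log(1/\eta)},\qquad0<\eta<1. \tag{4.5}$$

To prove it, note that by uniqueness $m_v(i\eta)=iy_v$ with $y_v>0$. The left side of (4.5) is $\frac1N\sum_v\eta y_v$, and (1.2) reads
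$$\eta y_v+\sum_{u\sim v}y_uy_v=1 .$$
For $1\le s\le\eta^{-1/2}$, let $U=\{y>s\}$ and $U'=\{y\le1/s\}$. Then $\partial U\subset U'$. Sum the equation over $U$ and over $U'$, and subtract:
$$\sum_{v\in U}\eta y_v\le\Delta+\eta N+\sum_{(u,v):\,u\sim v}y_uy_v\,\mathbf 1\{y_v\le s\le1/y_u\}.$$
The vertices outside $U$ contribute at most $\sqrt\eta\,N$ to $\sum_v\eta y_v$. Average over $\log s$, and use $x\log(1/x)\le1/e$ and $\sum_v k_v\le\sqrt K N$. This gives (4.5).

**Lemma 6.** *Given $K$ and $\varepsilon$, there are $\kappa,\delta>0$ such that, for all large $d$ and all graphs in $\mathcal G_K$, the set $J=\{E\in I_\kappa:\rho(E)\ge\delta\}$ satisfies*
$$\mathbb E\,\mu\big(\mathbb R\setminus(J\cup\{0\})\big)\le\varepsilon .$$

*Proof.* By Proposition 4(a), the inequality (4.5) holds for $\mathbb E\mu$ up to an error $o(1)$ as $d\to\infty$. Take $\eta=\kappa$ and subtract (4.4). The mass of $\{0<|E|<\kappa\}$ is then small for small $\kappa$. The mass of $\{|E|>1/\kappa\}$ is small because $\mathbb E\int E^2d\mu\le2\sqrt K$. Fix $\kappa$ accordingly.

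Let $\beta=\int_{I_{\kappa/2}}|\rho^\eta-\rho|$. The function $\rho^\eta$ is $\eta^{-2}$-Lipschitz. So there is a function $0\le\chi\le1$ which equals one on $I_\kappa\cap\{\rho^\eta\le2\delta\}$, vanishes outside $I_{\kappa/2}\cap\{\rho^\eta\le3\delta\}$, and has a Lipschitz constant depending only on $\kappa,\delta,\eta$. Proposition 4(a) gives
$$\mathbb E\int\chi\,d\mu=\int\chi\rho\,dE+o(1)\le3\delta|I_{\kappa/2}|+\beta+o(1).$$
The part of $I_\kappa\setminus J$ where $\chi<1$ has Lebesgue measure at most $\beta/\delta$, so its mass is controlled by (4.3). Choose $\delta$ small, then $\eta$ small by (2.6), and then $d$ large. ∎

### 4.3 The limiting density

The following theorem identifies the law whose moments were tabulated in [1]. It is not needed for Theorems 1 and 2.

**Theorem 3.** *Let $Z>0$. Almost surely, the solutions of (1.2) on the balls $B_n(o)$ of the unconditioned tree $\mathbb T$ converge to a solution $m$ on $\mathbb T$. As $N,d\to\infty$, the mean spectral distribution of the Erdős–Rényi ensemble converges weakly to*
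$$\big(x+e^{-Zx}+Zxe^{-Zx}-1\big)\,\delta_0+\frac1\pi\,\mathbb E\operatorname{Im}m_o(E+i0)\,dE .$$
*Here $x$ is the smallest root in $[0,1]$ of $x=\exp(-Ze^{-Zx})$. The density is at most $(1+\sqrt Z)/(\pi|E|)$.*

*Proof.* Let $iy$ and $iy'$ be the solutions at $z=i\eta$ on two finite graphs which agree with $\mathbb T$ on $B_{n+1}(o)$. Put $l_v=|\log(y_v/y'_v)|$. Since $y,y'\le1/\eta$, equation (1.2) gives, on $B_n(o)$,
$$l_v\le\frac{k_v}{k_v+\eta^2}\max_{u\sim v}l_u,\qquad l_v\le\log\Big(1+\frac{k_v}{\eta^2}\Big).$$
By Borel–Cantelli, $k_v\le C(1+\operatorname{dist}(o,v))$ on $\mathbb T$, with a random finite $C$. Therefore
$$l_o\le\log\Big(1+\frac{C(n+1)}{\eta^2}\Big)\prod_{j=1}^n\frac{Cj}{Cj+\eta^2}\longrightarrow0 .$$
The same argument applies at every vertex. By Vitali's theorem, along any sequence of finite graphs converging locally to $\mathbb T$, the functions $m_v$ converge on $\mathbb C_+$ to limits depending only on $\mathbb T$.

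Local convergence of the Erdős–Rényi graph and Proposition 4(a) identify the Stieltjes transform of the limit law as $\mathbb Em_o$. The statements on the density follow from (2.3).

By Hall's theorem, $N-\Delta$ is the size of a maximum matching in the bipartite double cover of the graph. This cover also converges locally to $\mathbb T$. The limiting fraction of unmatched vertices depends only on the local limit, and for $\mathbb T$ it is the Karp–Sipser constant displayed above [22, 23]. So $\Delta/N$ converges in probability to that constant. By (4.4) and (4.5), it is the mass of the atom. ∎

As a check, write $m_v=-\sum_nc_n(v)z^{-2n-1}$. Then $c_0=1$ and
$$c_{n+1}(v)=\sum_{i+j=n}c_i(v)\sum_{u\sim v}c_j(u).$$
For $n=1,\dots,4$, the averages on $\mathbb T$ are
$$Z,\qquad2Z+2Z^2,\qquad5Z+12Z^2+5Z^3,\qquad14Z+62Z^2+56Z^3+14Z^4,$$
in agreement with [1].

## 5. The eigenvectors near one vertex

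### 5.1 A fixed environment

We use the following result of Bandeira, Boedihardjo and van Handel [24, Theorem 2.1]. Let $Y=C_0+\sum_ag_aC_a$, with Hermitian $n\times n$ coefficients and independent standard Gaussians $g_a$. Let $Y_{\rm free}=C_0\otimes1+\sum_aC_a\otimes s_a$, where $(s_a)$ is a free semicircular family. Put $\sigma^2=\|\sum_{a\ge1}C_a^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $Y$. Then, with probability at least $1-e^{-r^2}$,
$$\operatorname{spec}Y\subset\operatorname{spec}Y_{\rm free}+C\big(\sqrt{\mathsf v\sigma}\,(\log n)^{3/4}+\mathsf v\,r\big)[-1,1]. \tag{5.1}$$
The constant is universal. It is essential here that the bound does not involve $C_0$.

**Lemma 7.** *Given $L$ and $\varepsilon>0$, there is $\tau\in(0,\varepsilon]$ with the following property. Let $1\le k\le L$, $1/L\le|E|\le L$, $|w|\le L$ and $\operatorname{Im}w\ge1/L$. Let $D$ be Hermitian, and suppose that $h_j=\operatorname{tr}P_j(D-w)^{-1}$ satisfy*
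$$\Big|\frac1w+E+\sum_{j=1}^kh_j\Big|\le\tau .$$
*Then, with probability tending to one as $d\to\infty$, uniformly in these data, every vector with $\|H(E,D)\psi\|\le\tau\|\psi\|$ satisfies*
$$\big|\,\|\psi_j\|^2-r_j\|\psi_0\|^2\big|\le\varepsilon\|\psi\|^2,\qquad r_j=\frac{\operatorname{Im}h_j}{\operatorname{Im}w},\quad1\le j\le k. \tag{5.2}$$

*Proof.* We first treat the free model, using a factorization on the Fock space in the manner of Lehner [25].

Write $\hat X=\sum_a g_aC_a$. Let $\ell_a$ be the creation operators on the full Fock space, and put $\ell=\sum_a C_a\otimes\ell_a$. Then
$$H_{\rm free}=H_0+\ell+\ell^*,\qquad \ell^*Y\ell=\mathcal S[Y],\qquad\|\ell\|=O(1).$$
Define
$$M=\operatorname{diag}\big(w,(D-w)^{-1}\big),\qquad\Sigma=H_0-M^{-1}=(-E-1/w)P_0+wQ,\qquad W=\operatorname{Im}\Sigma .$$
The matrices $M,\Sigma,W,W^{-1}$ are bounded independently of $D$. Also $W>0$ and $MWM^*=M^*WM=\operatorname{Im}M$. By (3.1) and the assumption,
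$$\mathcal S[M]=\Sigma+O(\tau+1/d),\qquad\mathcal S[\operatorname{Im}M]=W+O(\tau+1/d).$$

*Step 1: decomposition into two waves.* Let $\Psi$ be a unit vector with $\gamma:=\|H_{\rm free}\Psi\|+\tau+1/d\le1$. Put
$$y=W^{-1}(\Sigma+\ell^*)\Psi,\qquad y'=W^{-1}(\Sigma^*+\ell^*)\Psi .$$
These vectors are bounded, and $y-y'=2i\Psi$. Multiply $H_{\rm free}=(M^{-1}+\ell)+(\Sigma+\ell^*)$ on the left by $\ell^*M$, and apply it to $\Psi$. This gives $(1+\ell^*M)Wy=O(\gamma)$.

Set $x=W^{1/2}y$ and $U=W^{1/2}M^*\ell W^{-1/2}$. The last relation reads $U^*x=-x+O(\gamma)$. Since $U^*U=1+O(\gamma)$, expanding the square gives $\|Ux+x\|^2=O(\gamma)$. The same argument applies with $M,\Sigma$ replaced by their adjoints. Hence
$$y=-M^*\ell y+O(\sqrt\gamma),\qquad y'=-M\ell y'+O(\sqrt\gamma). \tag{5.3}$$

*Step 2: the masses.* For $j\ge1$ we have $\operatorname{tr}(MP_jM^*)=\operatorname{tr}(M^*P_jM)=r_j$. By (5.3) and (3.1),
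$$\|P_jy\|^2=\langle y,\mathcal S[MP_jM^*]y\rangle+O(\sqrt\gamma)=r_j\|P_0y\|^2+O(\sqrt\gamma),$$
and likewise for $y'$. In the same way, the cross terms $c_j=\langle y,P_jy'\rangle$ satisfy
$$c_j=\operatorname{tr}(P_jM^2)\,c_0+O(\sqrt\gamma)\quad(j\ge1),\qquad c_0=w^2\sum_{j\ge1}c_j+O(\sqrt\gamma).$$
Thus $(1-\operatorname{tr}\Theta^2)c_0=O(\sqrt\gamma)$, where $\Theta=w(D-w)^{-1}$.

The assumption gives $\operatorname{tr}\Theta^*\Theta=1+O(\tau)$ and $\operatorname{tr}\Theta=-1-Ew+O(\tau)$. Therefore
$$\operatorname{Re}(1-\operatorname{tr}\Theta^2)=2\operatorname{tr}\big[(\operatorname{Im}\Theta)^2\big]+O(\tau)\ge\frac2k(E\operatorname{Im}w)^2-O(\tau).$$
For small $\tau$ this is bounded below by a positive constant, so all $c_j$ are $O(\sqrt\gamma)$. With $F=\pm(P_j-r_jP_0)$, we obtain
$$|\langle\Psi,F\Psi\rangle|\le C\sqrt\gamma .$$
This bound is trivially true when $\gamma>1$. By Young's inequality there is $\Lambda=\Lambda(L,\varepsilon)$ such that, for small $\tau$ and large $d$,
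$$F\le\varepsilon/4+\Lambda^2H_{\rm free}^2 . \tag{5.4}$$

*Step 3: return to the random matrix.* We may assume $\varepsilon\le1$. For $s\in[\varepsilon/2,\|F\|+1]$, consider
$$\mathcal L(s)=\begin{pmatrix}s-F&\Lambda H\\\Lambda H&-1\end{pmatrix},\qquad T(s)=s-F+\Lambda^2H^2 .$$
The first matrix is invertible exactly when the second is, and then
$$\mathcal L^{-1}=\begin{pmatrix}T^{-1}&\Lambda T^{-1}H\\\Lambda HT^{-1}&\Lambda^2HT^{-1}H-1\end{pmatrix}.$$
By (5.4), $T_{\rm free}\ge\varepsilon/4$. Also $T_{\rm free}\ge\Lambda^2H_{\rm free}^2-\|F\|$. Together these give $T_{\rm free}\ge c(1+\Lambda^2H_{\rm free}^2)$. So $\|\mathcal L_{\rm free}(s)^{-1}\|$ is bounded independently of $D$ and $s$.

For $\mathcal L(s)$ we have $\sigma=O(1)$ and $\mathsf v=O(d^{-1/2})$. Apply (5.1) with $r=d^{1/4}$ on a sufficiently fine finite net of values of $s$. With probability tending to one, $T(s)$ is then invertible on the whole interval. It is positive at the right endpoint, hence also at $s=\varepsilon/2$.

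Thus $F\le\varepsilon/2+\Lambda^2H^2$ for each of the $2k$ choices of $F$. Taking $\Lambda^2\tau^2\le\varepsilon/2$ proves (5.2). ∎

### 5.2 Adjacent vertices

Define
$$V_L(E)=\{v:\ k_v\le L,\ \rho_v(E)\ge1/L\},$$
$$\mathcal D_\alpha=\sum_{\substack{\text{edges }uv\\u,v\in V_L(E_\alpha)}}\Big|\frac{q_\alpha(u)}{\rho_u(E_\alpha)}-\frac{q_\alpha(v)}{\rho_v(E_\alpha)}\Big| .$$
By (4.3), the null set where the boundary values are undefined almost surely contains no non-zero eigenvalue.

**Proposition 8.** *For fixed $K,\kappa,L$,*
$$\lim_{d\to\infty}\ \sup_{\mathcal G_K}\ \mathbb E\,\frac1{Nd}\sum_{E_\alpha\in I}\mathcal D_\alpha=0 .$$

*Proof.* Fix $\varepsilon\le1/(2L)$. If $E\in I$ and $v\in V_L(E)$, then $k_v$, $E$ and $w=m_v(E)$ satisfy the bounds of Lemma 7 with a larger constant. Let $\tau$ be the number given by that lemma.

Let $J_v$ be the set of $E\in I$ such that $v\in V_L(E)$ and either $D_v(E)$ is undefined or
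$$\sum_{u\sim v}|h_{vu}(E,m_v(E))-m_u(E)|>\tau .$$
This set does not depend on the blocks at $v$. Proposition 4(b) gives $\frac1N\sum_v\mathbb E|J_v|\to0$. By (4.3),
$$\frac1N\sum_v\mathbb E\mu_v(J_v)\to0. \tag{5.5}$$

Now condition on the blocks not at $v$. Let $\mathcal B_v$ be the set of pairs $(E,X)$ such that $E\in I\setminus J_v$, $v\in V_L(E)$, and $H(E,D_v(E))$ has a null vector violating (5.2). At these energies the assumption of Lemma 7 holds, by (1.2).

Take $s=\tau/12$. With probability tending to one, $\|X_{uv}\|,\|X'\|\le3$, and then $\|X^u(\theta)-X\|\le\tau$ for all $\theta\le s$. If in addition $(E,X^u(\theta))\in\mathcal B_v$ for some such $\theta$, the conclusion of Lemma 7 fails for $X$. This has probability $o(1)$, uniformly. Lemma 5 and Cauchy–Schwarz give
$$\mathbb E\,\mu_v\{E:(E,X)\in\mathcal B_v\}\to0, \tag{5.6}$$
uniformly in $v$ and in the graph.

Call $v\in V_L(E_\alpha)$ *bad* for $\alpha$ if $E_\alpha\in J_v$ or $(E_\alpha,X)\in\mathcal B_v$. If $v$ is not bad, then by (3.2) the restriction of $\psi_\alpha$ to $B_1(v)$ satisfies (5.2). Summing (5.2) over $j$ gives $q_\alpha(B_1(v))\le Cq_\alpha(v)$. Hence
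$$\Big|q_\alpha(u)-\frac{\rho_u(E_\alpha)}{\rho_v(E_\alpha)}\,q_\alpha(v)\Big|\le C\varepsilon\,q_\alpha(v),\qquad u\sim v .$$
An edge with two bad endpoints contributes at most $L(q_\alpha(u)+q_\alpha(v))$ to $\mathcal D_\alpha$. Therefore
$$\mathcal D_\alpha\le C\varepsilon+L^2\sum_{v\text{ bad}}q_\alpha(v),$$
with $C$ independent of $\varepsilon$. The average of the last sum tends to zero by (5.5) and (5.6). ∎

## 6. Different graph architectures

### 6.1 Expanders and the giant component

Call a graph on $N$ vertices *$(a,b)$-connected* if every partition into two parts, each with at least $aN$ vertices, is crossed by at least $bN$ edges. A sequence of finite graphs $G_n$, possibly random but independent of the blocks, is *robustly connected* if two conditions hold:

- for some $K$, $\mathbb P(G_n\in\mathcal G_K)\to1$;
- for each $a>0$ there is $b>0$ such that $G_n$ is $(a,b)$-connected with probability tending to one.

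Expanders of bounded degree have these properties. So does the Erdős–Rényi giant component for every $Z>1$. The first property follows from the law of large numbers for the degrees and the linear size of the giant. The second is a theorem of Luczak and McDiarmid [26]; see also [27]. Theorem 1 is therefore a special case of the following result.

**Theorem 4.** *Let $G_n$ be robustly connected and $\varepsilon>0$. There are $d_0,n_0$ and $c>0$ such that (1.4) and (1.5) hold, with $G_n$ in place of $\mathcal C$, for all $d\ge d_0$ and $n\ge n_0$.*

*Proof.* We use $(a,b)$-connectivity for only two values of $a$. Discarding events of vanishing probability, we assume these two properties and $G_n\in\mathcal G_K$, and condition on the graph. Let $N$ be its number of vertices.

Take $\kappa,\delta,J$ from Lemma 6. For $E\in J$, the bound (2.3) gives
$$\omega_E(v)\le\frac{1+\sqrt{k_v}}{\kappa\delta N},\qquad\omega_E(U)\le C_0\sqrt{|U|/N}, \tag{6.1}$$
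where $C_0$ depends only on $K$ and $\varepsilon$.

Fix a small $a\le1/4$ and the corresponding $b$. Choose $a'\le a$ so small that any $a'N$ vertices touch at most $bN/2$ edges; this is possible by (2.1). The set $U_0=\{v:\rho_v(E)\ge\delta/2\}$ has $\omega_E(U_0)\ge1/2$. By (6.1), we may also require $|U_0|\ge2a'N$ for all $E\in J$. Let $b'$ correspond to $a'$.

*Step 1: most vertices lie in $V_L(E)$.* Let $T$ be the set of vertices within distance one of a vertex of degree greater than $L_0$. By (2.1), for large $L_0$ we have $|T|\le a'N$, and $T$ touches at most $b'N/2$ edges.

For $v\notin T$, equations (1.2) and (2.3) bound $1/|m_v|$. Hence, for $u\sim v$,
$$\rho_v\ge|m_v|^2\rho_u\ge c(L_0,\kappa)\,\rho_u .$$
Start from $U_0\setminus T$ and repeatedly add all neighbours outside $T$. While more than $a'N$ vertices remain outside the current set, each step adds at least $b'N/(2L_0)$ vertices. So the number of such steps is bounded. There is therefore an $L$, independent of $n$ and $E\in J$, with
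$$|V\setminus V_L(E)|\le a'N .$$

*Step 2: an expander inside $V_L(E)$.* Start with $W=V_L(E)$. Whenever $W$ contains a non-empty set $U$ with $|U|\le|W|/2$ and fewer than $b|U|/2$ edges to $W\setminus U$, remove $U$ from $W$.

Suppose the union of the removed sets reached $aN$ vertices. At the first such time it would have fewer than $aN+N/2\le3N/4$ vertices. Fewer than $bN/2+bN/2$ edges would leave it, which contradicts $(a,b)$-connectivity.

The final set $W_E$ thus has $|V\setminus W_E|\le2aN$, and its induced graph has Cheeger constant at least $b/2$. We make the removals by a fixed rule, so that $W_E$ depends only on the graph and on $E$.

*Step 3: from edges to the whole graph.* Let $E=E_\alpha\in J$ and $W=W_E$. Apply the isoperimetric bound to the level sets of $f=q_\alpha/\rho_\cdot(E)$ on $W$. This gives
$$\sum_{v\in W}|f(v)-\operatorname{median}f|\le2\mathcal D_\alpha/b .$$
The numbers $\rho_v(E)$ are bounded on $W$. So, for some $\lambda\ge0$,
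$$\sum_{v\in W}|q_\alpha(v)-\lambda\omega_E(v)|\le C\mathcal D_\alpha .$$
Since $q_\alpha$ and $\omega_E$ are probability measures,
$$|\lambda-1|\,\omega_E(W)\le C\mathcal D_\alpha+q_\alpha(W^c)+\omega_E(W^c).$$
It follows that
$$\sum_{v\in V}|q_\alpha(v)-\omega_E(v)|\le2C\mathcal D_\alpha+2q_\alpha(W^c)+2\omega_E(W^c). \tag{6.2}$$

Apply $\mathbb E\frac1{Nd}\sum_{E_\alpha\in J}$ to (6.2). The last term is $O(\sqrt a)$ by (6.1). The middle term is $O(\sqrt a)$ by (4.3), with $J_v=\{E\in J:v\notin W_E\}$. These two constants depend only on $K$ and $\varepsilon$. For fixed $a$, the first term tends to zero as $d\to\infty$, by Proposition 8.

The non-zero eigenvalues outside $J$ contribute at most $2\varepsilon$. Choose $a$ small and then $d$ large. After rescaling $\varepsilon$, this proves (1.4). Finally, (1.5) follows from (1.4), (6.1) and Lemma 6. ∎

On a $k$-regular graph, $m_v$ does not depend on $v$, and $\nu$ is the semicircle law on $[-2\sqrt k,2\sqrt k]$. On regular expanders the profile in the bulk is therefore $\omega_E(v)=1/N$. Short cycles are allowed.

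### 6.2 The Galton–Watson tree

We now prove Theorem 2.

For large $R$, the edges which have $\|X_{uv}\|>R$ or an endpoint of degree greater than $R$ form finite clusters. This follows from a first-moment count of paths. So $A$ is the sum of a bounded operator and a direct sum of finite matrices. In particular it is essentially self-adjoint on finitely supported vectors.

The uniformly rooted giant component converges locally to $\mathbb T$ conditioned on survival. For fixed $d$, strong resolvent convergence then shows that $\mu_o$ converges in law.

Fix $\varepsilon$ and a large $d$, and take $\kappa,\delta,J$ from Lemma 6. On the giant component define
$$\sigma_v=\frac1d\sum_{E_\alpha\in J}|q_\alpha(v)-\omega_{E_\alpha}(v)|\,\delta_{E_\alpha}+\mu_v\big|_{\mathbb R\setminus(J\cup\{0\})}.$$
Theorem 1 and Lemma 6 give $\mathbb E\sigma_o(\mathbb R)\le3\varepsilon$ for large $N$. By (6.1),
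$$\mu_o\le\frac{1+\sqrt{k_o}}{\kappa\delta}\,\mu+\sigma_o+\delta_0 . \tag{6.3}$$
Take a subsequential limit in law of $(k_o,\mu_o,\mu,\sigma_o)$ as $N\to\infty$, with the vague topology on measures. The inequality (6.3) and the bound on $\mathbb E\sigma_o(\mathbb R)$ persist.

Changing one block is a perturbation of rank at most $2d$. It changes the distribution function of $\mu$ by at most $2/|\mathcal C|$. By the Efron–Stein inequality, $\mu$ is asymptotically equal to its conditional mean given the graph. By (4.3), its limit is then almost surely absolutely continuous on $\mathbb R\setminus\{0\}$.

So (6.3) gives $\mu_o^{\rm sing}\le\sigma_o$ away from zero. This proves the first assertion of Theorem 2.

Next, $\mathbb E\int E^2d\mu_o\ge1$ and $\mathbb E\int E^4d\mu_o\le C_Z$, uniformly in $d$. By Cauchy–Schwarz,
$$\mathbb E\mu_o(\mathbb R\setminus\{0\})\ge1/C_Z .$$
By weak convergence, this also bounds from below the limiting mean fraction of non-zero eigenvalues of the giant component. For large $d$, it follows that absolutely continuous spectrum is present with positive probability.

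Let $x<1$ be the probability that it is absent on the unconditioned tree. Deleting the root is a finite-rank perturbation, so the Kato–Rosenblum theorem gives $x=e^{Z(x-1)}$. Thus $x$ is the extinction probability. Finite trees have no absolutely continuous spectrum, so almost every infinite tree has some. ∎

### 6.3 Non-amenable groups

**Theorem 5.** *Let $A$ be the operator (1.1) on a Cayley graph of a non-amenable, residually finite group, for a finite generating set. Then $\mathbb E\,\mu_o^{\rm sing}(\mathbb R)\to0$ as $d\to\infty$.*

*Proof.* The graph is a local limit of finite regular graphs, which need not be expanders. Essential self-adjointness follows as in Section 6.2.

On the finite graphs every $\rho_v$ is the semicircle density. Propositions 8 and 4(a) give, for the total variation norm,
$$\mathbb E\sum_{u\sim o}\|\mu_u-\mu_o\|\le\varepsilon_d,\qquad\varepsilon_d\to0 .$$
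By lower semicontinuity, the same bound holds on the Cayley graph.

The group is non-amenable and acts on the edges with finite stabilizers. Its shift action on the independent blocks therefore has a spectral gap [28]. That is,
$$\operatorname{Var}F_o\le C\sum_{u\sim o}\mathbb E(F_u-F_o)^2$$
for every square-integrable equivariant function $F$ of the blocks, with $C$ depending only on the group and its generators.

Take $F_v=\sqrt{\mu_v(J)}$, and sum over the intervals $J$ of a dyadic partition. With $\bar\mu=\mathbb E\mu_o$,
$$\mathbb E\sum_J\Big(\sqrt{\mu_o(J)}-\sqrt{\bar\mu(J)}\Big)^2\le2\sum_J\operatorname{Var}\sqrt{\mu_o(J)}\le2C\varepsilon_d .$$
Cauchy–Schwarz and refinement of the partition give $\mathbb E\|\mu_o-\bar\mu\|\le C'\sqrt{\varepsilon_d}$.

By (4.3), $\bar\mu$ is absolutely continuous away from zero. By Proposition 4(a), $\bar\mu(\{0\})\to0$. The theorem follows. ∎

## 7. Conclusions

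For Gaussian blocks of large dimension, the scalar equation (1.2) determines both the spectral density and the mass distribution of typical eigenvectors with non-zero eigenvalue. The local statement, Proposition 8, holds on every graph with bounded mean square degree. Robust connectivity turns it into a global statement. This applies to the Erdős–Rényi giant component for every $Z>1$, with a block size independent of $N$.

The proofs use compactness and give no explicit bound on $d_0$. They concern most eigenvectors rather than all, and the error in Theorem 1 is not claimed to vanish at fixed $d$. The rate at which the threshold approaches $Z=1$ is not determined here, nor is the case of the rank-one blocks of the elastic model recalled in [1].
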